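\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\rx}{{\sf Rx}}
\newcommand{\tr}{{\sf T}}
\newcommand{\ravg}{r_{\rm avg}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ic}{\mathcal{I}}

\title{Locality in Index Coding for\\ Consecutive Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\boldmath
In a \emph{locally decodable} index code, each of the $N$ receivers recovers its message from its side information and a fixed part of the codeword. The \emph{locality} is the largest number of coded symbols read by a receiver per message symbol. The optimal trade-off between rate and locality is known for linear codes on the directed cycle, whose min-rank is $N-1$. We determine it among all codes, linear or not, for every problem in which each receiver knows a run of the messages that cyclically follow its own. The trade-off is the value of a finite linear program and is achieved by linear codes over any finite field. If every run has length $d$, so that the min-rank is $N-d$, and $N\ge 3d$, the optimal rate at locality $r$ is $\max\{N-d,\,N(N-d-dr)/(N-2d)\}$. We extend this expression to a lower bound for all $d$ and find exactly when that bound is the trade-off. The optimal codes cannot in general be obtained by time sharing scalar codes. We also bound the average locality of an arbitrary problem. This bound is tight for graphs with ideal cycle structure, and for runs of arbitrary lengths when the side information graph has no cycle shorter than five.
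\end{abstract}

\section{Introduction}

In index coding~\cite{BK,BBJK} a transmitter serves $N$ receivers over a noiseless broadcast channel. Each receiver wants one message and already holds some of the others. Coding across the messages exploits this side information to lower the \emph{broadcast rate}, the number of transmitted symbols per message symbol.

A code of small rate may oblige a receiver to listen to many transmissions, which is costly when its power is limited. A \emph{locally decodable} index code lets each receiver read only a part of the codeword. Its \emph{locality} is the largest number of symbols read by a receiver, normalized by the message length. One would like to know the smallest rate that is possible at each value of the locality.

Haviv and Langberg~\cite{HL} introduced local decodability in their study of linear index codes for random graphs, and Karmoose et al.~\cite{KSCF} reached the same constraint from privacy considerations. Natarajan, Krishnan and Lalitha~\cite{NKL} found the optimal rate of every problem at locality one, and the whole trade-off for the directed $3$-cycle. The work closest to ours is by Natarajan, Dau, Krishnan and Lalitha~\cite{NDKL}, with journal version~\cite{NKLD}. They showed that for the directed $N$-cycle, $N \ge 3$, the best rate of a vector linear code with locality $r$ is
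\begin{equation} \label{eq:cycle}
\max\left\{N-1,\ \frac{N(N-1-r)}{N-2}\right\}.
\end{equation}
They also found the optimal locality and average locality of scalar linear codes for all problems of min-rank $N-1$. In both results coding saves at most one transmission, and the optimal schemes are built from scalar codes for a single cycle. Later papers treat locality one for unicast problems with three receivers~\cite{JN}, and the total number of queries in single uniprior problems~\cite{MRRR}.

In this paper we consider problems with \emph{consecutive side information}, where receiver $i$ knows the $d_i$ messages that cyclically follow its own. The symmetric case $d_i=d$, denoted $G_{N,d}$, is the one-sided neighboring side information problem of Maleki, Cadambe and Jafar~\cite{MCJ}. Its optimal rate and min-rank are $N-d$, and $G_{N,1}$ is the directed cycle. Vaddi and Rajan~\cite{VR} counted the symbols read by each receiver for a particular scalar code of rate $N-d$. Our results are as follows, and all the converses hold for non-linear codes.

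\begin{itemize}
\item For arbitrary $d_1,\dots,d_N$, the achievable rates and receiver localities are exactly those allowed by a linear program of size exponential in $N$. Linear codes over any finite field are optimal (Section~\ref{sec:structure}).

\item For $G_{N,d}$ we solve this program in closed form whenever the remainder of $N$ modulo $N-d$ is at most $(N-d)/2$, and show that the formula fails otherwise. The condition holds for all $d\le N/3$, and $d=1$ gives~\eqref{eq:cycle}. If $d\le N/3$ does not divide $N$, time sharing scalar codes is strictly suboptimal (Section~\ref{sec:symmetric}).

\item We bound the average locality of any problem at any rate. The bound is tight for consecutive side information without cycles shorter than five, and for \emph{ideal} graphs, a class that contains all problems of min-rank $N-1$ and all strongly planar digraphs (Section~\ref{sec:average}).
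\end{itemize}

The converses rest on the acyclic subgraph argument of~\cite{BBJK}, and most of our work is in achievability. We first decide which receivers read each symbol, and only afterwards choose the decoders and the encoder. The main contribution is the design of query patterns that meet the lower bounds exactly.

\noindent\emph{Notation:} We write $[N]=\{1,\dots,N\}$ and read receiver indices modulo $N$. Bold letters denote matrices and column vectors, and $\Fb_q$ is the field with $q$ elements. A \emph{run} is a non-empty proper subset of $[N]$ made of cyclically consecutive elements. The \emph{gaps} of a non-empty $T\subseteq[N]$ are the $|T|$ forward distances between its cyclically successive members, and they add up to $N$. All cycles are directed.

\section{System Model \& Preliminaries} \label{sec:model}

We use the model of~\cite{NKLD}. The messages $\pmb{x}_1,\dots,\pmb{x}_N$ lie in $\Xc^M$, where $\Xc$ is a finite alphabet with $|\Xc|\ge2$. Receiver $\rx_i$ demands $\pmb{x}_i$ and knows $\pmb{x}_j$ for $j\in K_i\subseteq[N]\setminus\{i\}$. The side information graph $G$ has an edge $(i,j)$ whenever $j\in K_i$. An index code consists of an arbitrary map from the messages to a codeword $\pmb{c}\in\Xc^\ell$, and of query sets $R_1,\dots,R_N\subseteq[\ell]$. It is \emph{valid} if each $\pmb{x}_i$ is a function of $\pmb{c}_{R_i}=(c_p,\,p\in R_i)$ and the side information of $\rx_i$. It is \emph{linear} if $\Xc=\Fb_q$ and the encoder is linear, and \emph{scalar} if $M=1$.

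The rate is $\beta=\ell/M$ and the locality of $\rx_i$ is $r_i=|R_i|/M$. The locality and the average locality of the code are
\begin{equation*}
r=\max_{i}r_i \quad\text{and}\quad \ravg=\frac1N\sum_{i}r_i .
\end{equation*}
For $r\ge1$, let $\beta_G^*(r)$ be the infimum of the rates of all valid codes, of any message length, with locality at most $r$. Let $\beta^*_{G,q}(r)$ be the same infimum over linear codes over $\Fb_q$.

\begin{example}[\emph{The standard scalar code for a cycle}] \label{ex:cycle}
For the cycle $1\to2\to\cdots\to a\to1$, transmit $x_i-x_{i+1}$ for $i\in[a-1]$. Each of the first $a-1$ receivers reads one symbol. The last one reads all $a-1$ symbols, whose sum is $x_1-x_a$. Compared with uncoded transmission, this saves one symbol at the cost of $a-2$ additional queries.
\end{example}

For $A\subseteq[N]$ we put $R_A=\bigcup_{i\in A}R_i$, and we call $A$ \emph{acyclic} if it induces an acyclic subgraph of $G$. The \emph{audience} of the symbol $c_p$ is the set $\{i: p\in R_i\}$ of receivers that read it. Listing the audiences of all the symbols is the same as giving the query sets. Finally, let
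\begin{equation*}
W_j=\{i\in[N]: j\notin K_i\}
\end{equation*}
be the set of receivers that do not know $\pmb{x}_j$. Note that $j\in W_j$.

A problem has \emph{consecutive side information} if $K_i=\{i+1,\dots,i+d_i\}$ with $0\le d_i\le N-1$ for every $i$.

\begin{lemma} \label{lem:windows}
If $G$ has consecutive side information, then every $W_j$ is acyclic.
\end{lemma}
\begin{proof}
List the receivers as $j,j+1,\dots,j+N-1$. If $i\in W_j$, then $K_i$ stops before it reaches $j+N$. Hence every edge leaving $i$ points forward in the list.
\end{proof}

\section{Structure of the Receivers' Queries} \label{sec:structure}

We give one necessary and one sufficient condition for a family of sets to be the queries of a valid code. Both apply to any graph, and they coincide for consecutive side information.

\subsection{A necessary condition}

The next lemma applies the acyclic subgraph bound of~\cite{BBJK} to the queried symbols. For scalar linear codes it follows from~\cite[Lemma~3]{NDKL}.

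\begin{lemma} \label{lem:necessary}
The queries of any valid index code satisfy
\begin{equation} \label{eq:acyclic}
|R_A|\ge M|A| \quad\text{for every acyclic } A\subseteq[N].
\end{equation}
\end{lemma}
\begin{proof}
Fix the messages outside $A$. Order $A$ so that the out-neighbors in $A$ of each vertex precede it. Running the decoders in this order recovers all the messages of $A$ from $\pmb{c}_{R_A}$. Hence $|\Xc|^{|R_A|}\ge|\Xc|^{M|A|}$.
\end{proof}

\subsection{A sufficient condition}

The following construction joins two standard ideas. One is to use Hall's theorem to fill a prescribed support with a generic matrix, as in~\cite{DSDY}. The other is to describe a linear index code by precoding and combining matrices, as in~\cite{MCJ}.

\begin{lemma} \label{lem:sufficient}
Let $R_1,\dots,R_N\subseteq[\ell]$ satisfy
\begin{equation} \label{eq:hall}
|R_A|\ge M|A| \quad\text{for all } j\in[N] \text{ and } A\subseteq W_j .
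\end{equation}
If $q>N$, there is a valid linear code over $\Fb_q$ with message length $M$ and these queries. With longer messages, the same rate and receiver localities are attained over every alphabet, and by linear codes over every finite field.
\end{lemma}
\begin{proof}
Let $\pmb{D}_i$ be an $\ell\times M$ matrix that is zero outside the rows $R_i$. Fill all the remaining entries of $\pmb{D}_1,\dots,\pmb{D}_N$ with distinct indeterminates, and consider the matrix $[\pmb{D}_i,\,i\in W_j]$. If a set of its columns meets exactly the blocks $i\in A$, then it has at most $M|A|$ members and is non-zero in $|R_A|$ rows. By~\eqref{eq:hall} and Hall's theorem, the columns can be matched to distinct rows through non-zero entries. So some minor that uses all the columns is a non-zero polynomial, of degree at most one in each variable.

The product of these minors over $j\in[N]$ has degree at most $N<q$ in each variable, and hence is non-zero at some point over $\Fb_q$. Fix such a point. Each matrix $[\pmb{D}_i,\,i\in W_j]$ now has full column rank, so there is an $M\times\ell$ matrix $\pmb{L}_j$ with
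\begin{equation*}
\pmb{L}_j\pmb{D}_j=\pmb{I},\qquad \pmb{L}_j\pmb{D}_i=\pmb{0}\ \text{ for } i\in W_j\setminus\{j\}.
\end{equation*}
Transmit $\pmb{c}^\tr=\sum_j\pmb{x}_j^\tr\pmb{L}_j$. From $\pmb{c}_{R_i}$ alone, $\rx_i$ computes
\begin{equation*}
\pmb{c}^\tr\pmb{D}_i=\pmb{x}_i^\tr+\sum_{j\in K_i}\pmb{x}_j^\tr\pmb{L}_j\pmb{D}_i
\end{equation*}
and removes the sum using its side information.

For arbitrary $q$, choose $\nu$ with $2^\nu>N$, build the code over $\Fb_{q^\nu}$ and expand each symbol into $\nu$ symbols of $\Fb_q$. This multiplies $M$, $\ell$ and every $|R_i|$ by $\nu$. An arbitrary alphabet can be identified with a product of finite fields, and we run one such code in each factor, all with the same queries.
\end{proof}

\subsection{The trade-off as a linear program}

Assign a variable $w_T\ge0$ to each non-empty $T\subseteq[N]$, and consider the constraints
\begin{equation} \label{eq:lp}
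\begin{aligned}
&\sum_T w_T\le\beta, \qquad \sum_{T\ni i}w_T\le \rho_i \quad (i\in[N]),\\
&\sum_{T:\,T\cap A\ne\emptyset}w_T\ge|A| \quad (j\in[N],\ A\subseteq W_j).
\end{aligned}
\end{equation}

\begin{theorem} \label{thm:lp}
Suppose that every $W_j$ is acyclic, as is the case for consecutive side information. Let $\beta,\rho_1,\dots,\rho_N$ be rational. A valid code with rate at most $\beta$ and $r_i\le\rho_i$ for all $i$ exists if and only if~\eqref{eq:lp} is feasible. In that case it exists over every alphabet, and can be taken linear over every finite field.

In particular, for all $r\ge1$ and all $q$, both $\beta^*_G(r)$ and $\beta^*_{G,q}(r)$ equal the least $\beta$ for which~\eqref{eq:lp} is feasible with $\rho_1=\dots=\rho_N=r$.
\end{theorem}
\begin{proof}
Given a valid code, let $Mw_T$ be the number of symbols with audience $T$. Then~\eqref{eq:lp} follows from Lemma~\ref{lem:necessary}. Conversely, a feasible system with rational data has a rational solution. Let $M$ be a common denominator and create $Mw_T$ symbols with audience $T$ for each $T$. These queries satisfy~\eqref{eq:hall}, so Lemma~\ref{lem:sufficient} applies.

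This proves the last claim for rational $r$. The value of the program is a continuous, convex and piecewise linear function on $[1,\infty)$, and $\beta^*_G$ and $\beta^*_{G,q}$ are non-increasing. Hence the claim holds for all $r\ge 1$.
\end{proof}

\section{Optimal Coding for Symmetric\\ Consecutive Side Information} \label{sec:symmetric}

In this section $G=G_{N,d}$ with $1\le d\le N-1$. Define the integers $k$, $n$ and $t$ by
\begin{equation*}
k=N-d,\qquad N=nk+t,\quad 0\le t<k .
\end{equation*}
Here $W_j=\{j,\dots,j+k-1\}$, and we call these $N$ sets \emph{windows}. The following is our main result.

\begin{theorem} \label{thm:main}
Every valid index code for $G_{N,d}$ satisfies
\begin{equation} \label{eq:converse}
\beta\ge\max\left\{k,\ \frac{N(k-t\,\ravg)}{n(k-t)}\right\}.
\end{equation}
If $2t\le k$, then for all $r\ge1$ and all $q$,
\begin{equation} \label{eq:main}
\beta^*_G(r)=\beta^*_{G,q}(r)=\max\left\{k,\ \frac{N(k-tr)}{n(k-t)}\right\}.
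\end{equation}
If $2t>k$, then $\beta^*_G(r)$ is strictly larger than the right side of~\eqref{eq:main} at $r=(n+1)k/N$.
\end{theorem}

When $N\ge3d$ we have $n=1$ and $t=d\le k/2$, which gives the following.

\begin{corollary} \label{cor:large}
If $N\ge3d$, the optimal trade-off for $G_{N,d}$ among all index codes is
\begin{equation*}
\beta^*_G(r)=\max\left\{N-d,\ \frac{N(N-d-dr)}{N-2d}\right\},\quad r\ge1 .
\end{equation*}
The least locality at the optimal rate $N-d$ is $2(N-d)/N$.
\end{corollary}

The three parts of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:converse} to~\ref{sec:other}. Section~\ref{sec:length} compares the result with scalar codes.

\subsection{Converse} \label{sec:converse}

By Lemmas~\ref{lem:windows} and~\ref{lem:necessary}, $|R_{W_j}|\ge kM$ for every $j$. In particular $\beta\ge k$. Each receiver lies in $k$ windows, so an audience of size $a$ meets at most $\min\{ak,N\}$ windows. Considering $a\le n$ and $a\ge n+1$ separately, we find
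\begin{equation*}
\min\{ak,N\}\le n(k-t)+ta .
\end{equation*}
The sizes of the $\ell$ audiences add up to $NM\ravg$. Hence
\begin{equation*}
NkM\le\sum_{j\in[N]}|R_{W_j}|\le n(k-t)\,\ell+tNM\ravg ,
\end{equation*}
and dividing by $M$ yields~\eqref{eq:converse}. Since $\ravg\le r$, the right side of~\eqref{eq:main} is a lower bound on $\beta_G^*(r)$.

\subsection{Achievability when $2t\le k$} \label{sec:achievability}

The trade-off is convex and non-increasing by Theorem~\ref{thm:lp}. It is therefore enough to achieve the two corners of~\eqref{eq:main}, and for each we only need audiences that satisfy~\eqref{eq:hall}.

\subsubsection{Achieving $r=1$, $\beta=N/n$}

We use the fractional coloring scheme, which is known to be optimal at $r=1$~\cite{NKL}. Take $M=n$, and one symbol for each of the $N$ cyclic shifts of the audience $\{0,k,\dots,(n-1)k\}$. All its gaps are at least $k$. So the query sets within a window are pairwise disjoint, and each has size $n$. If $t=0$, the rate is $k$ and we are done.

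\subsubsection{Achieving $r=(n+1)k/N$, $\beta=k$}

Let $t\ge1$ and put
\begin{equation} \label{eq:params}
h=k-t,\qquad m=\lfloor k/t\rfloor\ge2,\qquad P=m(m-1).
\end{equation}
The converse suggests audiences of size $n+1$ that meet every window. We use
\begin{equation*}
T_z=\{0,\ k-z,\ 2k-z,\ \dots,\ nk-z\},\quad 0\le z\le h-1 .
\end{equation*}
In cyclic order, the gaps of $T_z$ are $k-z$, then $n-1$ gaps equal to $k$, and then $t+z$. For each $v\in[N]$, create
\begin{itemize}
\item $kP-h+1$ symbols with audience $v+T_0$, and
\item one symbol with audience $v+T_z$ for each $z\in[h-1]$.
\end{itemize}
Take $M=NP$. Then
\begin{equation*}
\ell=NkP=kM,\qquad |R_i|=(n+1)kP=M+hP ,
\end{equation*}
so the rate and the locality are as required.

By symmetry we need to check~\eqref{eq:hall} only for the window $W=\{0,\dots,k-1\}$. Two successive gaps of an audience add up to at least $k+t$, so no audience has three members in $W$. Thus two receivers $i<i'$ of $W$ share a symbol exactly when its audience has a gap that runs from $i$ to $i'$. The gaps shorter than $k$ are the gap $t$ of $T_0$, and the gaps $k-z$ and $t+z$ of $T_z$ for $z\in[h-1]$. Each of $k-z$ and $t+z$ takes every value from $t+1$ to $k-1$ once. Therefore
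\begin{equation} \label{eq:overlap}
|R_i\cap R_{i'}|=\begin{cases}
0 & \text{if } i'-i<t,\\
kP-h+1 & \text{if } i'-i=t,\\
2 & \text{if } i'-i>t.
\end{cases}
\end{equation}
Let $H$ be the multigraph on $W$ with the edge multiplicities~\eqref{eq:overlap}, and let $e(A)$ be the number of its edges with both ends in $A$. The multiplicities were chosen so that no part of $H$ is denser than the whole.

\begin{lemma} \label{lem:density}
If $1\le t\le k/2$, then $e(A)\le hP|A|$ for every $A\subseteq W$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:density}.
\end{proof}

No symbol is read by three members of $W$, so
\begin{equation*}
|R_A|=(M+hP)|A|-e(A)\ge M|A|
\end{equation*}
for all $A\subseteq W$. This proves~\eqref{eq:hall}, and hence~\eqref{eq:main}.

\subsection{The case $2t>k$} \label{sec:other}

Let $r_0=(n+1)k/N>1$. The right side of~\eqref{eq:main} equals $k$ at $r_0$. Suppose that $\beta_G^*(r_0)=k$. By Theorem~\ref{thm:lp} there is a valid code with $\ell=kM$ and $|R_i|\le r_0M$ for all $i$.

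Since $|R_{W_j}|\ge kM=\ell$, every audience meets every window. Its gaps are then at most $k$, and as $nk<N$ it has at least $n+1$ members. The total number of queries is at most $Nr_0M=(n+1)\ell$. It follows that every audience has exactly $n+1$ members and that $|R_i|=r_0M$ for all $i$. Consequently every gap is at least $N-nk=t$.

The receiver $i=\lfloor k/2\rfloor$ is within distance $k/2<t$ of every other member of $W=\{0,\dots,k-1\}$. It therefore shares no symbol with them, and
\begin{equation*}
\ell\ge|R_i|+|R_{W\setminus\{i\}}|\ge r_0M+(k-1)M>kM .
\end{equation*}
This contradiction completes the proof of Theorem~\ref{thm:main}.

For $2t>k$ the trade-off is still given by Theorem~\ref{thm:lp}, but we do not have a general closed form. The smallest case already has an additional corner.

\begin{example}[\emph{The problem $G_{5,2}$}] \label{ex:five}
We show that
\begin{equation*}
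\beta^*_G(r)=\max\left\{\frac{25-15r}{2},\ \frac{25-10r}{4},\ 3\right\}.
\end{equation*}
Add up~\eqref{eq:acyclic} over the five windows and the five pairs $\{j,j+2\}$. The right sides total $25M$. An audience of size $a$ meets $5$ of these ten sets if $a=1$, and $8$ of them if $a=2$. So it always meets at most $\min\{2+3a,4+2a\}$ of them. This gives $2\beta+15\ravg\ge25$ and $4\beta+10\ravg\ge25$.

The corner $(r,\beta)=(1,5)$ is uncoded transmission. For $(5/4,25/8)$, take $M=8$ and use each shift of $\{0,1\}$ once and each shift of $\{0,2\}$ four times as an audience. For $(13/10,3)$, take $M=10$ and use each shift of $\{0,1,2\}$ once and each shift of $\{0,2\}$ five times. For $A=\{0\}$, $\{0,1\}$, $\{0,2\}$, $\{0,1,2\}$, the sizes $|R_A|$ are $10,19,16,24$ in the first design and $13,24,20,30$ in the second. Both satisfy~\eqref{eq:hall}.
\end{example}

\subsection{Dependence on message length} \label{sec:length}

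For directed cycles the optimal trade-off is reached by time sharing scalar codes~\cite{NDKL}. This does not extend to all $d$.

\begin{lemma} \label{lem:scalar}
Every valid code for $G_{N,d}$ with $M=1$ and rate $k$ has $\ravg\ge(N+k-\gcd(N,k))/N$.
\end{lemma}
\begin{proof}
Join each receiver to the symbols that it reads. This gives a bipartite graph with $N+k$ vertices and $N\ravg$ edges. Consider a connected component with receiver set $V'$ and $k'$ symbols. By Lemma~\ref{lem:necessary}, $|W_j\cap V'|\le k'$. Both sides add up to $k$ over the components, so equality holds. Summing over $j$ gives $k|V'|=Nk'$, and thus $|V'|$ is a positive multiple of $N/\gcd(N,k)$. There are at most $\gcd(N,k)$ components, and hence at least $N+k-\gcd(N,k)$ edges.
\end{proof}

A time-shared code has rate $k$ only if each of its constituents does, so the same bound holds for any time sharing of scalar codes. For $0<2t\le k$ the optimal locality at rate $k$ is $(N+k-t)/N$. Since $\gcd(N,k)=\gcd(k,t)$, this is strictly smaller unless $t$ divides $k$. For $N\ge3d$ the exception is the case where $d$ divides $N$. For example, our code for $G_{7,2}$ has $M=14$, rate $5$ and locality $10/7$, whereas time sharing scalar codes needs locality at least $11/7$.

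\section{Average Locality for Arbitrary Min-Rank} \label{sec:average}

We now let $G$ be any side information graph that contains a cycle. A \emph{feedback vertex set} is a set $F\subseteq[N]$ with acyclic complement. Let $\tau$ be the least size of such a set. By Lemma~\ref{lem:necessary} no code has rate below $N-\tau$, so the rates of interest are $N-s$ with $0\le s\le\tau$. Write $u(F)=\sum_{i\in F}u_i$ and define
\begin{equation*}
\omega(s)=\min\Big\{\sum_i u_i:\ \pmb{u}\in[0,1]^N,\ u(F)\ge s\ \text{for all } F\Big\},
\end{equation*}
where $F$ ranges over the feedback vertex sets. We will express the optimal average locality through $\omega$ for two families.

The first family consists of the \emph{ideal} graphs. These are the graphs in which, for every rational $\pmb{u}\ge\pmb{0}$, the cycles $C$ can be given rational weights $y_C\ge0$ with
\begin{equation} \label{eq:ideal}
\sum_{C\ni i}y_C\le u_i\ \ (i\in[N]),\qquad \sum_Cy_C=\min_F u(F).
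\end{equation}
Graphs with $\tau=1$ are ideal: split the feedback vertex into a source and a sink, and apply the max-flow min-cut theorem with vertex capacities. Strongly planar digraphs are ideal as well. These have a planar drawing in which the incoming edges are consecutive around each vertex, and~\eqref{eq:ideal} follows from the weighted Lucchesi--Younger theorem by splitting every vertex; see Theorem~2.1 and the proof of Corollary~4.1 in~\cite{GT}. Min-max relations of this kind were used in~\cite{DSC,YN} to find optimal rates without a locality constraint.

The second family consists of the problems with consecutive side information and no cycle shorter than five. These need not be ideal. For instance, $G_{9,2}$ has $\tau=2$, while cycle weights that respect $u_i=1$ total at most $9/5$. For this family we need two lemmas.

\begin{lemma} \label{lem:points}
If $G$ has consecutive side information and its shortest cycle has length at least five, then there are four points of $[N]$ no two of which lie in the same $K_i$.
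\end{lemma}
\begin{proof}
Since $G$ has a cycle, Lemma~\ref{lem:windows} shows that every point lies in some $K_i$. Define integers $j_1<\dots<j_5$, starting with $j_1=1$. Among the sets $K_i$ containing $j_a$, choose one, $K_{i_a}$, that extends furthest forward from $j_a$. Let $j_{a+1}$ be the first point after its end. Then no $K_i$ contains the whole stretch from $j_a$ to $j_{a+1}$.

If $j_5\ge j_1+N$, the sets $K_{i_1},\dots,K_{i_4}$ cover $[N]$. Each of $i_1,\dots,i_4$ then has an in-neighbor among these vertices, which yields a cycle of length at most four. Hence $j_5<j_1+N$. A run that contains two of $j_1,\dots,j_4$ must now contain one of the four stretches, so these points are as required.
\end{proof}

\begin{lemma} \label{lem:runs}
Mark four points of $[N]$. Let $\Ic$ be a multiset of runs, none containing two marked points, that covers every point of $[N]$ exactly $S\ge1$ times. Then the pairs of members of $\Ic$ can be given non-negative rational weights, of total $|\Ic|-S$, with the following property. For every $j\in[N]$, the weight of each pair can be split between its two members so that every run not containing $j$ receives at least $1$.
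\end{lemma}
\begin{proof}
See Appendix~\ref{app:runs}.
\end{proof}

We can now state and prove the result on average locality.

\begin{theorem} \label{thm:average}
Let $0\le s\le\tau$. Every valid index code for $G$ with rate at most $N-s$ satisfies
\begin{equation} \label{eq:average}
\ravg\ge1+\frac{\omega(s)-2s}{N}.
\end{equation}
Suppose that (a) $G$ is ideal, or (b) $G$ has consecutive side information and no cycle shorter than five. Then for rational $s$ and every $q$, a linear code over $\Fb_q$ of rate $N-s$ meets~\eqref{eq:average} with equality.
\end{theorem}
\begin{proof}
For $s=0$ the bound reads $\ravg\ge1$ and is met by uncoded transmission. Let $s>0$.

\emph{Converse:} We use only the property~\eqref{eq:acyclic} of the query sets. Discard the symbols that nobody reads, and let $\sigma_i$ be the number of symbols with audience $\{i\}$. If $\sigma_i>M$, discard one of these too. This preserves~\eqref{eq:acyclic}, because the sets $A\not\ni i$ are unaffected and the others still satisfy $|R_A|\ge|R_{A\setminus\{i\}}|+M$. Repeating this step, we reach query sets with all $\sigma_i\le M$, with $\ell=M(N-s')$ for some $s'\ge s$, and with at most $NM\ravg$ queries in total.

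Put $u_i=1-\sigma_i/M\in[0,1]$. For any feedback vertex set $F$,
\begin{equation*}
M(N-|F|)\le|R_{[N]\setminus F}|\le\ell-\sum_{i\in F}\sigma_i ,
\end{equation*}
which says that $u(F)\ge s'$. As in~\cite[Lemma~1]{NDKL}, every symbol not counted by some $\sigma_i$ is read at least twice, so $NM\ravg\ge2\ell-\sum_i\sigma_i$. Equivalently,
\begin{equation*}
N(\ravg-1)\ge\sum_iu_i-2s' .
\end{equation*}
The vector $(s/s')\pmb{u}$ is feasible in the definition of $\omega(s)$. Since $\ravg\ge1$ and $s\le s'$, we conclude that
\begin{equation*}
N(\ravg-1)\ge\frac{s}{s'}\,N(\ravg-1)\ge\omega(s)-2s .
\end{equation*}

\emph{Achievability:} Let $\pmb{u}$ be a rational minimizer for $\omega(s)$.

(a) Take the weights in~\eqref{eq:ideal} and scale them down so that $\sum_Cy_C=s$. Choose $M$ so that every $My_C$ is an integer. Apply the code of Example~\ref{ex:cycle} to each cycle $C$ a total of $My_C$ times, always on fresh message symbols. This is possible because $u_i\le1$. Send the remaining message symbols uncoded. The rate is $N-s$, and
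\begin{equation*}
N(\ravg-1)=\sum_Cy_C(|C|-2)\le\omega(s)-2s .
\end{equation*}

(b) Choose $M$ so that $S=Ms$ and all $Mu_i$ are integers. Take $Mu_i$ copies of each non-empty $K_i$, and call $i$ their owner. By Lemma~\ref{lem:windows}, $\{i: j\in K_i\}$ is a feedback vertex set, so these runs cover each point $j$ at least $S$ times.

We now shorten the runs. If $j$ is covered more than $S$ times and no run ends at $j$, then $j+1$ is also covered more than $S$ times. So if there is such a point, there is one at which some run ends. Delete that point from that run, discard the run if it becomes empty, and repeat. We obtain a multiset $\Ic$ that covers every point exactly $S$ times. Receiver $i$ owns $m_i\le Mu_i \le M$ of its runs, all contained in $K_i$, and $|\Ic|\le M\omega(s)$.

Apply Lemma~\ref{lem:runs} to $\Ic$ with the points of Lemma~\ref{lem:points}, and let $Q$ be a common denominator of the weights. For each pair of weight $w$, create $Qw$ symbols read by the owners of its two runs. For each $i$, add $Q(M-m_i)$ symbols with audience $\{i\}$. If $A\subseteq W_j$, no run owned by a member of $A$ contains $j$. The pairs that involve these runs therefore have total weight at least $\sum_{i\in A}m_i$, and so $|R_A|\ge QM|A|$. Lemma~\ref{lem:sufficient}, with $QM$ in place of $M$, gives a valid code. The number of symbols created is
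\begin{equation*}
Q(|\Ic|-S)+Q(NM-|\Ic|)=QM(N-s),
\end{equation*}
and the number of queries is at most
\begin{equation*}
2Q(|\Ic|-S)+Q(NM-|\Ic|)\le QM\big(N+\omega(s)-2s\big).
\end{equation*}
This gives rate $N-s$ and equality in~\eqref{eq:average}.
\end{proof}

\begin{remark}
Ong~\cite[Theorem~1]{Ong} showed that a problem with $\tau\le2$ has a scalar linear code of length $N-\tau$ over the integers modulo any prime. A graph with $\tau\ge2$ has an induced subgraph with $\tau=2$, so its min-rank over any finite field is at most $N-2$. Thus problems of min-rank $N-1$ have $\tau=1$ and are ideal. If $N_c$ is the length of a shortest cycle of such a problem, then $\omega(s)=sN_c$: placing weight $s$ on that cycle gives the upper bound, and~\eqref{eq:ideal} gives the lower bound. At $s=1$, Theorem~\ref{thm:average} shows that the value $(N+N_c-2)/N$, found in~\cite{NDKL} for scalar linear codes, is optimal among all codes. We do not determine the optimal overall locality $r$ of general ideal graphs.
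\end{remark}

\begin{remark}
Case (b) needs some condition on the cycles. For $G_{5,2}$, which has cycles of length three, the bound~\eqref{eq:average} at rate $3$ is $6/5$, while the optimum is $13/10$ by Example~\ref{ex:five}. We leave open whether cycles of length four may be allowed in general.
\end{remark}

\appendices

\section{Proof of Lemma~\ref{lem:density}} \label{app:density}

We assign each edge of $H$ to one of its ends so that every vertex receives exactly $hP$ edges. The lemma follows, since the edges inside $A$ are all assigned to vertices of $A$.

With the parameters in~\eqref{eq:params}, write $k=mt+\epsilon$, where $0\le\epsilon<t$. For $0\le i\le h-1$, call the pair $(i,i+t)$ \emph{link} $i$. Its left end is $i$, its right end is $i+t$, and its \emph{own} edges are the $kP-h+1$ edges between them. The links form $t$ disjoint paths that cover $W$, one for each residue modulo $t$. Of these paths, $\epsilon$ have $m$ links and $t-\epsilon$ have $m-1\ge1$ links. We call the links of these paths \emph{long} and \emph{short}, respectively. There are $\epsilon m$ long links.

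A pair of vertices at distance greater than $t$ has the form $(i,i'+t)$ with $0\le i<i'\le h-1$. Hence the remaining edges of $H$ consist of two edges for every pair of links $i<i'$, joining the left end of link $i$ to the right end of link $i'$. If the two links are both long or both short, give one of these edges to each link. Otherwise give both edges to the short link. An edge given to a link is assigned to the end of that link just described.

Including its own edges, a long link now holds
\begin{equation*}
(kP-h+1)+(\epsilon m-1)=h(m-1)(m+1)
\end{equation*}
edges, and a short link holds
\begin{equation*}
(kP-h+1)+(h-1)+\epsilon m=hm^2
\end{equation*}
edges. Both equalities follow from $kP+\epsilon m=hm^2$, which holds because $k(m-1)+\epsilon=hm$. In either case, a link on a path with $g$ links holds $(g+1)hP/g$ edges.

Let link $i$ be the $b$-th link from the left on such a path, $1\le b\le g$. We aim to assign
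\begin{equation} \label{eq:targets}
(g+1-b)\,\frac{hP}{g}\quad\text{and}\quad b\,\frac{hP}{g}
\end{equation}
of the edges that it holds to its left and right end, respectively. These targets are integers, and they add up to the number of edges held. The own edges may go to either end, so it suffices to show that neither target has already been exceeded.

Each link $i'>i$ has contributed at most $\gamma$ edges to the left end, and each link $i'<i$ at most $\gamma$ edges to the right end. Here $\gamma=1$ if link $i$ is long and $\gamma=2$ if it is short. The number of links before link $i$ is $i<bt$. The last vertex of its path is $i+(g+1-b)t\ge h$, so the number of links after it is $h-1-i<(g+1-b)t$. It remains to check that $\gamma t\le hP/g$. This reads $t\le h(m-1)$ for a long link and $2t\le hm$ for a short link. Both hold because $h\ge t$ and $m\ge2$.

Thus the targets~\eqref{eq:targets} can be met on every link. The first and the last vertex of a path receive $hP$ edges each. The vertex between the $b$-th and the $(b+1)$-th link receives $(b+(g-b))hP/g=hP$ edges. \hfill$\square$

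\section{Proof of Lemma~\ref{lem:runs}} \label{app:runs}

Since the cover is exact, the number of runs that end at a point equals the number that start at the next point. Match them, so that every run has a \emph{successor} and a \emph{predecessor}. We use induction on the number of runs that contain no marked point.

Suppose that $J$ is such a run, and let $I$ be its predecessor. Together they contain at most one marked point, so they do not wrap around $[N]$, and $I\cup J$ is a run of which they are disjoint parts. Replace $I$ and $J$ by $I\cup J$ and take the weights given by induction. Let $I$ inherit the pairs of $I\cup J$, and add the pair $\{I,J\}$ with weight $1$. The total weight becomes $|\Ic|-S$. If $j\in J$, give the new weight to $I$. Otherwise give it to $J$. In the latter case $I$ either contains $j$ or receives at least $1$ from the inherited splitting.

It remains to treat the case where every run contains exactly one of the marked points $j_1,\dots,j_4$, listed in cyclic order. Let $\Ic_a$ consist of the $S$ runs that contain $j_a$. The successor map is a bijection from $\Ic_a$ to $\Ic_{a+1}$, with indices modulo $4$. Give weight $1/2$ to each pair formed by a run and its successor. Give weight $1/(2S)$ to each pair in $\Ic_1\times\Ic_3$ and in $\Ic_2\times\Ic_4$, and call these the \emph{cross pairs}. The total weight is $2S+S=|\Ic|-S$, and the cross pairs of any one run have total weight $1/2$.

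By symmetry, let $j$ lie in the stretch from $j_1$ up to but excluding $j_2$. For each run of $\Ic_1$, exactly one of this run and its successor contains $j$. So if a fraction $\xi$ of the runs of $\Ic_1$ miss $j$, then a fraction $1-\xi$ of the runs of $\Ic_2$ miss $j$. We split the weights as follows.
\begin{itemize}
\item A run of $\Ic_1\cup\Ic_2$ that misses $j$ takes the whole weight of its pair between $\Ic_1$ and $\Ic_2$, and of all its cross pairs.
\item A run of $\Ic_3$ takes $1/2$ from the pair with its predecessor, the weight $(1-\xi)/2$ left on its cross pairs, and $\xi/2$ from the pair with its successor.
\item A run of $\Ic_4$ takes $1/2$ from the pair with its successor, the weight $\xi/2$ left on its cross pairs, and the weight $(1-\xi)/2$ left on the pair with its predecessor.
\end{itemize}
Every run that misses $j$ receives exactly $1$. \hfill$\square$

\end{document}
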